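\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\Ex}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\eps}{\varepsilon}

\title[Copula interpolation along several tracks]
{Copula interpolation along several tracks and a sharp error threshold
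in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We study when the values of a \(k\)-increasing quasi-copula are also
the values of a copula. For \(2\leq k\leq d\), we prove that every
\(k\)-increasing \(d\)-quasi-copula coincides with some copula on the
union of any \(k\) tracks. This property characterizes the
\(k\)-increasing quasi-copulas for \(k=2,3\), and a version involving
meets of tracks characterizes them for every \(k\geq2\). Hence the
\(k\)-increasing relaxation of finite copula interpolation is exact on
all configurations with at most \(k\) pairwise incomparable points. We
then determine how badly relaxations can fail on general
configurations. Let \(\tau=0.5430\ldots\) be the positive solution of
\(\tau(2-e^{-1/\tau})=1\). A single \(d\)-copula lies within uniform
distance \(\tau\) of all \(d\)-quasi-copulas. For every \(\eps>0\), once
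\(d/k\) is large enough, some \(k\)-increasing quasi-copula is at distance
more than \(\tau-\eps\) from all copulas already on a set of
\(O_\eps(k)\) points. When \(d\) is part of the input, it is NP-hard to
distinguish data that a copula interpolates exactly from data that no
copula fits within \(\tau-\eps\).
\end{abstract}

\maketitle

\section{Introduction}

Consider points \(\bx_1,\ldots,\bx_n\) of \([0,1]^d\), forming a set
\(E\), together with intervals \([a_j,b_j]\subseteq[0,1]\). We wish to
know whether some \(d\)-copula \(C\) satisfies
\begin{equation}\label{eq:problem}
 a_j\leq C(\bx_j)\leq b_j,
 \qquad j=1,\ldots,n.
\end{equation}
For exact data \(a_j=b_j=q_j\), we also consider the
\emph{interpolation error}
\begin{equation}\label{eq:error}
 \min_{C}\ \max_{1\leq j\leq n}\lvert C(\bx_j)-q_j\rvert,
\end{equation}
where the minimum is taken over all \(d\)-copulas.

Omladi\v{c}, Vuk, and Zalar \cite{OVZ}, building on
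\cite{OmSt2020,OmSt2022}, reduce \eqref{eq:problem} to a linear program
on a grid with up to \((n+2)^d\) nodes. They also treat two
relaxations. Interpolation by a quasi-copula is decided by explicit
inequalities between pairs of data points. Interpolation by a
\(k\)-increasing quasi-copula, a member of the intermediate classes
studied in \cite{AriasEtAl}, is decided by certificates built from
\(k\)-dimensional boxes. Two questions remain. When does a relaxation
decide the copula problem itself? And how accurately can that problem
be decided without exponential work?

Two positive answers to the first question are known for quasi-copulas.
Every quasi-copula agrees with a copula at any two points
\cite{KlementEtAl}, although three points can be too many
\cite{DeBaetsEtAl}. Every quasi-copula also agrees with a copula along
any one track, that is, along an increasing curve from \(\mathbf0\) to
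\(\mathbf1\). This was the original definition of a quasi-copula
\cite{ANS}. Its equivalence with the usual axioms was proved in
\cite{GenestEtAl} for \(d=2\) and in \cite{CT} for all \(d\); Ansari
\cite{Ansari} recently gave a short proof. As for the second question,
exact interpolation with \(d\) part of the input contains the membership
problem for correlation polytopes, which is NP-hard \cite{Pitowsky}.
This does not rule out an efficient approximation of \eqref{eq:error}.

Our first result extends the track characterization to the whole
hierarchy between quasi-copulas and copulas. Let \(2\leq k\leq d\). We
show in Theorem~\ref{thm:tracks} that a function is a \(k\)-increasing
quasi-copula if and only if, for all tracks
\(\Gamma_1,\ldots,\Gamma_k\), it coincides with some copula on
\[
 (\Gamma_1\cup\Gamma_2)\wedge\Gamma_3\wedge\cdots\wedge\Gamma_k,
\]
where \(\wedge\) forms all coordinatewise minima. This set contains
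\(\Gamma_1\cup\cdots\cup\Gamma_k\). In particular, the supermodular
quasi-copulas are exactly the functions that agree with a copula on
every pair of tracks. It follows that the \(k\)-increasing criterion of
\cite{OVZ} decides \eqref{eq:problem}, in every dimension, whenever
\(E\) has at most \(k\) pairwise incomparable points.

Our second result, Theorem~\ref{thm:threshold}, describes general
configurations in high dimensions. It involves the constant
\begin{equation}\label{eq:tau}
 \tau=0.5430\ldots,
 \qquad
 \tau\bigl(2-e^{-1/\tau}\bigr)=1.
\end{equation}
Data that pass the pairwise quasi-copula test have error at most
\(\tau\), and this bound is achieved by a copula that ignores the data.
We prove that, for every \(\eps>0\), data with only \(O_\eps(k)\) points
in dimension \(O_\eps(k)\) can pass the \(k\)-increasing test and still
have error greater than \(\tau-\eps\). The number \(k\) of tracks in the
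union is therefore optimal up to a constant factor, and the Hausdorff
distance between \(d\)-quasi-copulas and \(d\)-copulas tends to \(\tau\).
We also prove that, with \(d\) part of the input, it is NP-hard to
distinguish error \(0\) from error greater than \(\tau-\eps\). Thus,
unless \(\mathrm P=\mathrm{NP}\), no polynomial-time necessary condition
for copula interpolation has a better dimension-free error guarantee
than the pairwise inequalities of \cite{OVZ}.

The core of the first proof is the case of two tracks. It uses the
concordance-increasing exchange familiar from \cite{Tchen}, and each
further track is added by conditioning. The second proof draws on
complexity theory. One family of interpolation points is modeled on
Feige's construction for maximum coverage \cite{Feige}. It is balanced
against a second family, in the spirit of hardness results for learning
monomials \cite{FGKP}. Prescribed margins are obtained by the
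symmetrization of colorings used in \cite{FHKS}, and our locally
satisfiable linear systems follow
\cite{Grigoriev,Schoenebeck,Tulsiani}. Hardness of matching marginals
within a small constant appears, in a different setting, in \cite{UV}.
What we add is the analysis leading to \(\tau\) and a way to turn local
distributions into a quasi-copula that is \(k\)-increasing on the entire
cube.

\subsection*{Organization of the paper}

Section~\ref{sec:preliminaries} collects definitions and elementary
facts. The track characterization is proved in
Section~\ref{sec:tracks} and applied to finite configurations in
Section~\ref{sec:width}. Section~\ref{sec:threshold} is devoted to the
threshold \(\tau\), and Section~\ref{sec:conclusion} lists what remains
open.

\section{Preliminaries}
\label{sec:preliminaries}

We assume \(d\geq2\) and write \([d]=\{1,\ldots,d\}\). The symbols
\(\leq\), \(\wedge\), and \(\vee\) denote the coordinatewise order,
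minimum, and maximum.

\subsection{\texorpdfstring{Copulas and \(k\)-increasing functions}
{Copulas and k-increasing functions}}

Let \(F\) be a real function on \(D_1\times\cdots\times D_d\), where each
\(D_\ell\) is either \([0,1]\) or a finite set of at least two reals with
least element \(0\). It is \emph{grounded} if it vanishes whenever a
coordinate is \(0\). Its \(\ell\)-th \emph{margin} \(F_\ell\) is obtained
by giving all other coordinates their largest values. The margins are
\emph{uniform} if \(\max D_\ell=1\) and \(F_\ell(t)=t\) for all \(\ell\)
and \(t\in D_\ell\).

A \emph{\(k\)-box} is a product of \(k\) nondegenerate intervals, in the
\emph{active} coordinates, and \(d-k\) singletons. Its
\emph{\(F\)-volume} is the alternating sum of the values of \(F\) at its
\(2^k\) vertices, with positive sign at the greatest vertex. We call
\(F\) \emph{\(k\)-increasing} if all \(k\)-boxes with vertices in its
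domain have nonnegative volume. On a finite grid it suffices, by
additivity, to check \emph{elementary} boxes, whose intervals join
consecutive elements of the sets \(D_\ell\).

A \emph{copula} is a grounded \(d\)-increasing function on \([0,1]^d\)
with uniform margins. Equivalently, it is the distribution function of
a random vector with uniform coordinates. A \emph{quasi-copula} is a
grounded function on \([0,1]^d\) with uniform margins that is
nondecreasing and \(1\)-Lipschitz in each variable. On a finite grid we
speak of \emph{discrete} copulas and quasi-copulas. The set of
\(d\)-copulas is compact in the uniform norm, and every quasi-copula
\(Q\) satisfies
\begin{equation}\label{eq:FH}
 W_d(\bu):=\Bigl(1-\sum_{\ell=1}^d(1-u_\ell)\Bigr)_+
 \leq Q(\bu)\leq\min_{\ell}u_\ell;
\end{equation}
see \cite{DuranteSempi}. The next two lemmas are standard; compare
\cite{AriasEtAl} and \cite[Lemma~5.1]{OVZ}.

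\begin{lemma}[Lower-order inequalities]\label{lem:basic}
Let \(F\) be grounded and \(k\)-increasing, where \(2\leq k\leq d\). Then
\(F\) is nonnegative, \(r\)-increasing for all \(r\in[k]\), and
supermodular:
\begin{equation}\label{eq:supermodular}
 F(\bu)+F(\bv)\leq F(\bu\wedge\bv)+F(\bu\vee\bv).
\end{equation}
If \(\bu\leq\bv\) differ only in coordinate \(\ell\), then
\begin{equation}\label{eq:increment}
 0\leq F(\bv)-F(\bu)\leq F_\ell(v_\ell)-F_\ell(u_\ell).
\end{equation}
In particular, \(F\) is a (discrete) quasi-copula if its margins are
uniform.
\end{lemma}

\begin{proof}
By groundedness, replacing a singleton factor \(\{t\}\) of a box by
\([0,t]\) preserves its volume if \(t>0\), and the volume is zero if
\(t=0\). This gives the first two claims. Since \(F\) is
\(2\)-increasing, an increment in one coordinate is nondecreasing in all
the others. This gives \eqref{eq:increment}. It also gives
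\eqref{eq:supermodular}: pass from \(\bu\wedge\bv\) to \(\bu\) one
coordinate at a time, and compare with the parallel path from \(\bv\) to
\(\bu\vee\bv\).
\end{proof}

\begin{lemma}[Multilinear extension]\label{lem:extension}
For \(2\leq k\leq d\), the piecewise multilinear extension of a
\(k\)-increasing discrete quasi-copula is a \(k\)-increasing
quasi-copula. In particular, every discrete copula extends to a copula.
\end{lemma}

\begin{proof}
The extension is grounded and has uniform margins. The volume of a
\(k\)-box contained in one grid cell is a nonnegative combination of the
volumes of the \(k\)-faces of that cell parallel to it. Additivity and
Lemma~\ref{lem:basic} complete the proof.
\end{proof}

\subsection{Tracks, width, and the generated grid}

A \emph{track} is the image of a continuous nondecreasing map
\(\gamma\colon[0,1]\to[0,1]^d\) with \(\gamma(0)=\mathbf0\) and
\(\gamma(1)=\mathbf1\). Every finite chain in \([0,1]^d\) lies on a
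polygonal track. For sets \(S,S'\) of points, put
\(S\wedge S'=\{\bu\wedge\bv:\bu\in S,\ \bv\in S'\}\). For \(k\geq2\),
define
\begin{equation}\label{eq:span}
 \langle\Gamma_1,\ldots,\Gamma_k\rangle
 :=(\Gamma_1\cup\Gamma_2)\wedge\Gamma_3\wedge\cdots\wedge\Gamma_k.
\end{equation}
Thus \(\langle\Gamma_1,\Gamma_2\rangle=\Gamma_1\cup\Gamma_2\). Since
every track contains \(\mathbf1\), the set \eqref{eq:span} formed from
\(k\) tracks contains each of them.

The \emph{width} of a finite set \(E\subseteq[0,1]^d\) is the largest
number of pairwise incomparable points in \(E\). By Dilworth's theorem
\cite{Dilworth}, a set of width \(\omega\) can be partitioned into
\(\omega\) chains. As in \cite{OVZ}, \(\cD_E\) denotes the smallest
rectangular grid containing \(E\cup\{\mathbf0,\mathbf1\}\).

\section{\texorpdfstring{A track characterization of \(k\)-increasing
quasi-copulas}{A track characterization of k-increasing quasi-copulas}}
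\label{sec:tracks}

We first solve the problem on a finite grid, for two chains and then
for \(k\) chains. The induction requires arbitrary margins and arbitrary
total mass. A compactness argument then gives the result for tracks.

Let
\[
 \cG=\prod_{\ell=1}^d\{0,1,\ldots,n_\ell\},
 \qquad
 N=n_1+\cdots+n_d.
\]
A \emph{distribution function} on \(\cG\) is a function
\(G(\bu)=\nu\{\bx:\bx\leq\bu\}\), where \(\nu\) is a finite nonnegative
measure on \([n_1]\times\cdots\times[n_d]\). A maximal chain in \(\cG\)
has \(N+1\) elements. It starts at \(\mathbf0\), and each of its steps
raises one coordinate by \(1\).

\begin{lemma}[Two chains]\label{lem:two}
Let \(F\colon\cG\to\mathbb R\) be grounded and \(2\)-increasing, and let
\(\by_0<\cdots<\by_N\) and \(\bz_0<\cdots<\bz_N\) be maximal chains.
There is a distribution function on \(\cG\) that has the same margins as
\(F\) and agrees with \(F\) on both chains.
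\end{lemma}

\begin{proof}
A \emph{level} is a pair \(e=(\ell,a)\) with \(\ell\in[d]\) and
\(a\in[n_\ell]\). Put
\[
 p_e=F_\ell(a)-F_\ell(a-1),
 \qquad
 s(e)=\min\{i:(\by_i)_\ell=a\},
 \qquad
 t(e)=\min\{j:(\bz_j)_\ell=a\}.
\]
Both \(s\) and \(t\) are bijections from the set of levels to \([N]\). We
first choose the joint distribution of the two levels at which the
chains come to dominate a random point. The point itself is constructed
afterwards.

\smallskip
\emph{Step 1: a measure on pairs of levels.}
For levels \(e,f\), with \(i=s(e)\) and \(j=t(f)\), set
\[
 \mu_0(e,f)
 =F(\by_i\wedge\bz_j)-F(\by_{i-1}\wedge\bz_j)
 -F(\by_i\wedge\bz_{j-1})+F(\by_{i-1}\wedge\bz_{j-1}).
\]
The two middle arguments have meet \(\by_{i-1}\wedge\bz_{j-1}\), and
their join is at most \(\by_i\wedge\bz_j\). Supermodularity and
monotonicity give \(\mu_0\geq0\).

If \(e=(\ell,a)\) and \(t(e)>j\), then \((\bz_j)_\ell<a\). In this case
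\(\by_i\wedge\bz_{j'}=\by_{i-1}\wedge\bz_{j'}\) for all \(j'\leq j\), so
\(\mu_0(e,f)=0\). By symmetry, the same holds if \(s(f)>i\). Hence
\(\mu_0\) is concentrated on
\[
 \Omega=\{(e,f):s(f)\leq s(e),\ t(e)\leq t(f)\},
\]
which is a reflexive and transitive relation.

Consider all nonnegative measures \(\mu\) on \(\Omega\) such that
\begin{equation}\label{eq:admissible}
 \mu\{(e,f):s(e)\leq i,\ t(f)\leq j\}\geq F(\by_i\wedge\bz_j),
 \qquad 0\leq i,j\leq N,
\end{equation}
with equality whenever \(i=N\) or \(j=N\). They form a compact set, which
contains \(\mu_0\) by telescoping. Choose \(\mu\) in this set so as to
maximize \(\sum s(e)t(f)\mu(e,f)\).

\smallskip
\emph{Step 2: no level is overused.}
Let \(r_f\) be the \(\mu\)-mass of the pairs having \(f\) as at least one
of their entries. We claim that
\begin{equation}\label{eq:capacity}
 r_f\leq p_f\qquad\text{for every level }f.
\end{equation}
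Suppose that \(\mu(e,f)>0\) and \(\mu(f,g)>0\) for some \(e\neq f\) and
\(g\neq f\). Then \(s(e)>s(f)\) and \(t(g)>t(f)\). Remove a small mass
\(\xi>0\) from each of these two pairs, and add it to each of
\((e,g),(f,f)\in\Omega\). The left-hand side of \eqref{eq:admissible}
increases by \(\xi\) if \(s(f)\leq i<s(e)\) and \(t(f)\leq j<t(g)\), and
is otherwise unchanged. All constraints are therefore preserved, while
the objective increases by \(\xi(s(e)-s(f))(t(g)-t(f))>0\). This
contradicts the choice of \(\mu\).

Consequently, \(r_f\) equals either the mass of the pairs with first
entry \(f\) or the mass of the pairs with second entry \(f\). These
masses are
\[
 F(\by_{s(f)})-F(\by_{s(f)-1})
 \qquad\text{and}\qquad
 F(\bz_{t(f)})-F(\bz_{t(f)-1}).
\]
Both are at most \(p_f\) by \eqref{eq:increment}, which proves
\eqref{eq:capacity}.

\smallskip
\emph{Step 3: an upper bound for the random point.}
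For \((e,f)\in\Omega\), let
\(\mathbf c(e,f)=\by_{s(e)}\wedge\bz_{t(f)}\). Fix \(\ell\) and
\(0\leq a\leq n_\ell\). Let \(i\) and \(j\) be the largest indices with
\((\by_i)_\ell\leq a\) and \((\bz_j)_\ell\leq a\). Then
\(c_\ell(e,f)\leq a\) if and only if \(s(e)\leq i\) or \(t(f)\leq j\). By
\eqref{eq:admissible} and \eqref{eq:supermodular},
\begin{equation}\label{eq:dominance}
 \mu\{c_\ell\leq a\}
 \leq F(\by_i)+F(\bz_j)-F(\by_i\wedge\bz_j)
 \leq F(\by_i\vee\bz_j)
 \leq F_\ell(a),
\end{equation}
with equality throughout if \(a=n_\ell\). Taking \(a=0\) shows that
\(c_\ell\geq1\) almost everywhere.

\smallskip
\emph{Step 4: restoring the margins.}
Call a pair in \(\Omega\) \emph{\(\ell\)-pinned} if one of its entries
has the form \((\ell,a)\), and \emph{\(\ell\)-free} otherwise. In the
first case, the definition of \(\Omega\) gives \(c_\ell=a\). Thus the
\(\ell\)-pinned pairs with \(c_\ell=a\) have mass \(r_{(\ell,a)}\), and
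\eqref{eq:dominance} becomes
\[
 \mu\{\ell\text{-free},\ c_\ell\leq a\}
 \leq\sum_{b=1}^a\bigl(p_{(\ell,b)}-r_{(\ell,b)}\bigr),
\]
with equality for \(a=n_\ell\). The summands are nonnegative by
\eqref{eq:capacity}, so we have a stochastic ordering of two measures of
equal mass on \([n_\ell]\). Their quantile coupling yields a Markov
kernel \(K_\ell\), with \(K_\ell(c,\cdot)\) concentrated on \([c]\), that
carries the distribution of \(c_\ell\) on the \(\ell\)-free pairs to the
measure \(b\mapsto p_{(\ell,b)}-r_{(\ell,b)}\).

Given \((e,f)\), choose the coordinates of a random point \(\mathbf X\)
independently. Put \(X_\ell=c_\ell\) if the pair is \(\ell\)-pinned, and
draw \(X_\ell\) from \(K_\ell(c_\ell,\cdot)\) otherwise. Integrate the law
of \(\mathbf X\) against \(\mu\), and let \(G\) be the distribution
function of the resulting measure. The set \(\{X_\ell=b\}\) has mass
\(p_{(\ell,b)}\), so \(G\) has the margins of \(F\).

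If \(s(e)\leq i\), then \(\mathbf X\leq\mathbf c(e,f)\leq\by_i\). If
\(s(e)>i\) and \(e=(\ell,a)\), then \(X_\ell=a>(\by_i)_\ell\). Therefore
\[
 G(\by_i)=\mu\{s(e)\leq i\}=F(\by_i).
\]
In the same way, \(G(\bz_j)=\mu\{t(f)\leq j\}=F(\bz_j)\).
\end{proof}

\begin{proposition}[Several chains]\label{prop:chains}
Let \(2\leq k\leq d\), let \(F\colon\cG\to\mathbb R\) be grounded and
\(k\)-increasing, and let \(\Gamma_1,\ldots,\Gamma_k\) be maximal chains
in \(\cG\). There is a distribution function on \(\cG\) that has the same
margins as \(F\) and agrees with \(F\) on
\(\langle\Gamma_1,\ldots,\Gamma_k\rangle\).
\end{proposition}

\begin{proof}
We use induction on \(k\), starting from Lemma~\ref{lem:two}. Let
\(k\geq3\), write \(\Gamma_k\) as \(\by_0<\cdots<\by_N\), and put
\[
 F^{(i)}(\bu)=F(\bu\wedge\by_i)-F(\bu\wedge\by_{i-1}),
 \qquad i\in[N].
\]
These functions are grounded, and their sum is \(F\).

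Fix \(i\), and suppose that the \(i\)-th step of \(\Gamma_k\) raises
coordinate \(\ell\) from \(a-1\) to \(a\). If \(u_\ell<a\), then
\(F^{(i)}(\bu)=0\). Otherwise, \(F^{(i)}(\bu)\) is the increment of \(F\)
over \([a-1,a]\) in coordinate \(\ell\), the other coordinates being
those of \(\bu\wedge\by_i\).

Consider the \(F^{(i)}\)-volume of an elementary \((k-1)\)-box with
active set \(J\). It is zero if, for some \(m\in J\setminus\{\ell\}\), the
upper endpoint of the \(m\)-th interval exceeds \((\by_i)_m\). Assume
that this does not happen. If \(\ell\notin J\), the volume is either zero
or the \(F\)-volume of a \(k\)-box with active set \(J\cup\{\ell\}\). If
\(\ell\in J\), it is zero unless the \(\ell\)-th interval is \([a-1,a]\),
and then it is the \(F\)-volume of a \((k-1)\)-box. By
Lemma~\ref{lem:basic}, \(F^{(i)}\) is \((k-1)\)-increasing.

The induction hypothesis gives a distribution function \(G^{(i)}\) that
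has the margins of \(F^{(i)}\) and agrees with it on
\(S=\langle\Gamma_1,\ldots,\Gamma_{k-1}\rangle\). For each \(m\), the
\(m\)-th margin of \(F^{(i)}\) is constant from \((\by_i)_m\) onward, and
its \(\ell\)-th margin vanishes below \(a\). The measure of \(G^{(i)}\) is
therefore concentrated on \(\{\bx\leq\by_i:x_\ell=a\}\). It follows that
\[
 G^{(i)}(\bu\wedge\by_j)=
 \begin{cases}
  G^{(i)}(\bu),& i\leq j,\\
  0,& i>j.
 \end{cases}
\]
The distribution function \(G=\sum_iG^{(i)}\) has the margins of \(F\).
For \(\bu\in S\) and \(0\leq j\leq N\), we obtain
\[
 G(\bu\wedge\by_j)
 =\sum_{i\leq j}G^{(i)}(\bu)
 =\sum_{i\leq j}F^{(i)}(\bu)
 =F(\bu\wedge\by_j).
\]
Thus \(G=F\) on \(S\wedge\Gamma_k\), as required.
\end{proof}

\begin{theorem}[Track characterization]\label{thm:tracks}
Let \(2\leq k\leq d\) and \(Q\colon[0,1]^d\to[0,1]\). The following
statements are equivalent:
\begin{enumerate}
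\item \(Q\) is a \(k\)-increasing quasi-copula.
\item For all tracks \(\Gamma_1,\ldots,\Gamma_k\), some copula agrees
with \(Q\) on \(\langle\Gamma_1,\ldots,\Gamma_k\rangle\).
\end{enumerate}
They imply the next statement, and are equivalent to it if
\(k\in\{2,3\}\):
\begin{enumerate}
\setcounter{enumi}{2}
\item For all tracks \(\Gamma_1,\ldots,\Gamma_k\), some copula agrees
with \(Q\) on \(\Gamma_1\cup\cdots\cup\Gamma_k\).
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (1), and let \(S\) be a finite subset of
\(\langle\Gamma_1,\ldots,\Gamma_k\rangle\). There are finite chains
\(E_b\subseteq\Gamma_b\) with
\(S\subseteq\langle E_1,\ldots,E_k\rangle\). Put \(E=\bigcup_bE_b\),
identify the ordered set \(\cD_E\) with a grid \(\cG\), and extend each
\(E_b\) to a maximal chain. Proposition~\ref{prop:chains} gives a
discrete copula that agrees with \(Q\) on \(S\), and
Lemma~\ref{lem:extension} extends it to a copula. Hence the closed sets
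\[
 \{C:C(\bu)=Q(\bu)\},
 \qquad \bu\in\langle\Gamma_1,\ldots,\Gamma_k\rangle,
\]
have the finite intersection property in the compact space of copulas.
This proves (2). Clearly (2) implies (3).

Every point lies on a track, so (3) forces \(Q\) to be grounded and to
have uniform margins. For the converse implications, it therefore
suffices by Lemma~\ref{lem:basic} to show that \(Q\) agrees with a copula
at the vertices of any given \(k\)-box. Number its active coordinates by
\([k]\). For \(I\subseteq[k]\), let \(\bv_I\) be the vertex that takes the
lower endpoint exactly in the coordinates numbered by \(I\). Then
\(\bv_I\wedge\bv_{I'}=\bv_{I\cup I'}\).

Choose \(\Gamma_1\) through
\(\bv_{\{1,2\}},\bv_{\{1\}},\bv_\varnothing\), and \(\Gamma_b\) through
\(\bv_{\{b\}}\) for \(b\geq2\). All vertices belong to
\(\langle\Gamma_1,\ldots,\Gamma_k\rangle\), so (2) implies (1). For
\(k=2\), statements (2) and (3) are the same. For \(k=3\), the subsets of
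\([3]\) are covered by the three chains
\[
 \varnothing\subset\{1\}\subset\{1,2\}\subset[3],
 \qquad
 \{2\}\subset\{2,3\},
 \qquad
 \{3\}\subset\{1,3\}.
\]
The vertices thus lie on three tracks, and (3) implies (1).
\end{proof}

\begin{example}[Three tracks are too many for \(k=2\)]\label{ex:W}
The quasi-copula \(W_3\) is a convex function of \(u_1+u_2+u_3\), so it is
\(2\)-increasing. By Theorem~\ref{thm:tracks}, it agrees with a copula on
any two tracks. However, it vanishes at the three points
\[
 \bigl(\tfrac12,\tfrac12,1\bigr),\qquad
 \bigl(\tfrac12,1,\tfrac12\bigr),\qquad
 \bigl(1,\tfrac12,\tfrac12\bigr).
\]
As is well known, no copula does so, since three events of probability
\(\frac12\) cannot have pairwise null intersections.
\end{example}

\section{Interpolation on configurations of bounded width}
\label{sec:width}

We now return to finite data. The width of \(E\) bounds the order of the
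relaxation that is needed to decide \eqref{eq:problem}. It also bounds
the size of an exact linear program for this problem.

\begin{corollary}[Exactness of the \(k\)-increasing criterion]
\label{cor:width}
Let \(2\leq k\leq d\), and let \(E\) have width at most \(k\). Then
\eqref{eq:problem} is satisfied by a copula if and only if it is
satisfied by a \(k\)-increasing discrete quasi-copula on \(\cD_E\).

If \(E\) has width at most \(k-1\), then at every \(\bu\in[0,1]^d\) the
copulas satisfying \eqref{eq:problem} attain the same set of values as
the \(k\)-increasing quasi-copulas satisfying \eqref{eq:problem}.
\end{corollary}

\begin{proof}
Every copula is \(k\)-increasing. Conversely, extend a \(k\)-increasing
discrete quasi-copula by Lemma~\ref{lem:extension}, cover \(E\) by \(k\)
tracks, and apply Theorem~\ref{thm:tracks}. For the second assertion,
cover \(E\cup\{\bu\}\) by \(k\) tracks.
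\end{proof}

For quasi-copula compatible data of width at most \(k\), the criteria of
\cite[Theorems~4.4 and~5.4]{OVZ} are therefore equivalent. If no copula
interpolates such data, then a combination of \(k\)-dimensional boxes
certifies this, however large \(d\) may be.

The following complement uses the standard description of a dynamic
program by a network flow; see \cite{MRC}.

\begin{proposition}[A flow formulation]\label{prop:flow}
If \(E\) has \(n\) points and width \(\omega\), then \eqref{eq:problem} is
equivalent to a linear feasibility problem with
\(O\bigl(dn(1+n/\omega)^\omega\bigr)\) variables and constraints. For
rational data of fixed width, it can be decided in polynomial time,
with \(d\) part of the input.
\end{proposition}

\begin{proof}
An upward closed subset of \(E\) is determined by the sizes of its
intersections with the \(\omega\) chains of a Dilworth partition. Hence
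there are at most \((1+n/\omega)^\omega\) such subsets. Let
\(0=t_{\ell,0}<\cdots<t_{\ell,n_\ell}=1\) be the \(\ell\)-th coordinates
of \(\cD_E\), so that \(n_\ell\leq n+1\).

Form a network with nodes \((\ell,S)\), where \(0\leq\ell\leq d\) and
\(S\subseteq E\) is upward closed. For \(\ell\in[d]\) and
\(a\in[n_\ell]\), draw an arc with label \((\ell,a)\) from
\((\ell-1,S)\) to \((\ell,\{\bx\in S:x_\ell\geq t_{\ell,a}\})\). The paths
from \((0,E)\) to the last layer correspond bijectively to the cells of
\(\cD_E\). A path ends at \((d,S)\), where \(S\) consists of the points of
\(E\) that dominate its cell.

We ask for a unit flow from \((0,E)\) to the last layer with two
properties. The arcs labeled \((\ell,a)\) must carry the total flow
\(t_{\ell,a}-t_{\ell,a-1}\). The total flow into the nodes \((d,S)\) with
\(\bx_j\in S\) must lie in \([a_j,b_j]\). The cell masses of an
interpolating copula give such a flow. Conversely, decompose such a flow
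into paths and spread the weight of each path uniformly over its cell.
The result is an interpolating copula.
\end{proof}

\section{A sharp threshold for approximate interpolation}
\label{sec:threshold}

We next drop the restriction on the width. After a simple upper bound,
we associate interpolation data with a projection game and show that a
game of small value gives an error close to \(\tau\) or larger. Two
families of games then yield the two lower bounds. In this section,
exact data are finite lists of pairs \((\bx_j,q_j)\), in which points may
be repeated. They are \emph{quasi-copula compatible} if some
quasi-copula interpolates them. By \cite[Proposition~3.1]{OVZ}, this
holds exactly when, for all \(i\) and \(j\),
\begin{equation}\label{eq:compatible}
 W_d(\bx_j)\leq q_j\leq\min_\ell(\bx_j)_\ell,
 \qquad
 q_i-q_j\leq\sum_{\ell=1}^d\bigl((\bx_i)_\ell-(\bx_j)_\ell\bigr)_+.
\end{equation}

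\subsection{The upper bound}

The equation \(\lambda=2-e^{-\lambda}\) has a unique positive root
\(\lambda_0=1.8414\ldots\), and the constant in \eqref{eq:tau} is
\(\tau=1/\lambda_0\in(\frac12,1)\).

\begin{proposition}[A copula close to all quasi-copulas]
\label{prop:center}
For every \(d\), there is a \(d\)-copula \(C^*\) such that
\(\lVert C^*-Q\rVert_\infty\leq\tau\) for every \(d\)-quasi-copula \(Q\).
\end{proposition}

\begin{proof}
Let \(C^*\) spread mass \(1-\tau\) uniformly along the main diagonal of
\([0,1-\tau]^d\), and mass \(\tau\) uniformly over \([1-\tau,1]^d\). If
\(\min_\ell u_\ell\leq1-\tau\), then both \(C^*(\bu)\) and \(Q(\bu)\) lie
in \([0,1-\tau]\), an interval of length less than \(\tau\). Otherwise,
put \(s=\sum_\ell(1-u_\ell)\). Then
\[
 1-\tau\leq C^*(\bu)
 =1-\tau+\tau\prod_{\ell=1}^d\Bigl(1-\frac{1-u_\ell}{\tau}\Bigr)
 \leq1-\tau+\tau e^{-s/\tau}.
\]
Hence \(Q(\bu)-C^*(\bu)\leq\tau\), and \eqref{eq:FH} gives
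\[
 C^*(\bu)-Q(\bu)\leq1-\tau+\tau e^{-s/\tau}-(1-s)_+.
\]
The right-hand side increases for \(0\leq s\leq1\) and decreases
afterwards. By \eqref{eq:tau}, its value at \(s=1\) is \(\tau\).
\end{proof}

For the lower bounds, define
\[
 \theta=\frac1{2-(1+\lambda_0)e^{-\lambda_0}}
       =\frac1{\lambda_0(1-e^{-\lambda_0})}\in(0,1),
 \qquad
 \kappa=\theta e^{-\lambda_0}.
\]
The tangent inequality
\(e^{-\lambda}\geq e^{-\lambda_0}(1+\lambda_0-\lambda)\) and the two
expressions for \(\theta\) give
\begin{equation}\label{eq:tangent}
 \theta e^{-\lambda}+1-\theta\geq\theta-\kappa\lambda
 \quad(\lambda\geq0),
 \qquad
 \theta-\kappa=\tau.
\end{equation}

\subsection{Interpolation data from projection games}

For our purposes, a \emph{game} consists of a finite simple bipartite
graph with sides \(\cV\) and \(\cW\), finite label sets \(\Sigma\) and
\(\Lambda\) with at least two elements each, and a map
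\(\pi_{vw}\colon\Sigma\to\Lambda\) for every edge \(vw\). We require that
the neighborhoods \(\partial w\), \(w\in\cW\), have a common size
\(\Delta\geq1\), and that every \(\pi_{vw}\) send the uniform distribution
on \(\Sigma\) to the uniform distribution on \(\Lambda\). A labeling
\((\sigma_v)\in\Sigma^{\cV}\), \((a_w)\in\Lambda^{\cW}\) \emph{satisfies}
the edge \(vw\) if \(\pi_{vw}(\sigma_v)=a_w\). The \emph{value} of the game
is the largest fraction of edges satisfied by a labeling.

We index the coordinates of the cube by \(\cV\times\Sigma\) and put
\(\delta=1/|\Sigma|\). For \(T\subseteq\cV\times\Sigma\), let \(\bx_T\) be
the point whose coordinates are \(1-\delta\) on \(T\) and \(1\) elsewhere.
For each \(w\in\cW\), each map \(g\colon\Lambda\to\partial w\), and each
set \(R\subseteq\Lambda\), define the \emph{test sets}
\begin{align*}
 A_{w,g}&=\{(v,\sigma):v\in\partial w,\ g(\pi_{vw}(\sigma))=v\},\\
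 B_{w,R}&=\{(v,\sigma):v\in\partial w,\ \pi_{vw}(\sigma)\in R\}.
\end{align*}
The \emph{data of the game} prescribe
\begin{equation}\label{eq:data}
 \text{the value }0\text{ at }\bx_{A_{w,g}},
 \qquad
 \text{the value }1-\frac{|R|}{|\Lambda|}\text{ at }\bx_{B_{w,R}}.
\end{equation}
This list has \(|\cW|(\Delta^{|\Lambda|}+2^{|\Lambda|})\) entries, and each
test set has at most \(\Delta|\Sigma|\) elements.

\begin{lemma}[Consistent labels reproduce the data]\label{lem:complete}
Fix \(w\in\cW\). Let \(\sigma_v\), \(v\in\partial w\), be random labels,
each uniform on \(\Sigma\), whose images \(\pi_{vw}(\sigma_v)\) coincide
almost surely. For every test set \(T\) at \(w\), the probability that
\(T\) contains none of the pairs \((v,\sigma_v)\) is the value prescribed
in \eqref{eq:data}.
\end{lemma}

\begin{proof}
The common image \(a\) is uniform on \(\Lambda\). The set \(A_{w,g}\)
contains \((v,\sigma_v)\) for \(v=g(a)\). The set \(B_{w,R}\) contains one
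of the pairs if and only if \(a\in R\).
\end{proof}

\begin{proposition}[Small value forces a large error]\label{prop:sound}
If a game has value at most \(\eta\in(0,1)\), then its data have
interpolation error at least \(\tau-4\eta^{1/6}\).
\end{proposition}

\begin{proof}
Let \(C\) be a copula and \(\mathbf U\) a random vector with distribution
function \(C\). Put
\[
 Z=\{(v,\sigma):U_{(v,\sigma)}>1-\delta\},
 \qquad
 Z_v=\{\sigma:(v,\sigma)\in Z\}.
\]
Then \(C(\bx_T)=\mathbb P(Z\cap T=\varnothing)\), and uniformity of the
margins gives \(\Ex|Z_v|=1\). Choose \(w\in\cW\) uniformly and
independently of \(Z\). For \(a\in\Lambda\), let \(f_a\) be the fraction
of vertices \(v\in\partial w\) with \(a\in\pi_{vw}(Z_v)\). Define the
random variables
\[
 \lambda=\sum_af_a,
 \qquad
 m=\max_af_a,
 \qquad
 h=\#\{a:f_a>0\}.
\]
We claim that
\begin{equation}\label{eq:moments}
 \Ex\lambda\leq1,
 \qquad
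 \Ex m\leq2\sqrt\eta.
\end{equation}
The first bound holds because
\(\lambda\leq\Delta^{-1}\sum_{v\in\partial w}|Z_v|\). For the second, fix
\(Z\) and label each \(w\) by an element \(a_w\) maximizing \(f_a\). The
average of \(m\) over \(w\) is then the fraction of edges with
\(a_w\in\pi_{vw}(Z_v)\). Label each \(v\) by a uniformly random element of
\(Z_v\), or arbitrarily if \(Z_v\) is empty. An edge with
\(a_w\in\pi_{vw}(Z_v)\) and \(|Z_v|\leq\eta^{-1/2}\) is satisfied with
probability at least \(\sqrt\eta\). Since the value is at most \(\eta\),
such edges form a fraction at most \(\sqrt\eta\). Averaging over \(Z\) and
using \(\mathbb P(|Z_v|>\eta^{-1/2})\leq\sqrt\eta\) proves
\eqref{eq:moments}.

Put \(\rho=\eta^{1/6}\). Choose \(g\colon\Lambda\to\partial w\) uniformly,
and include each \(a\in\Lambda\) in \(R\) independently with probability
\(\rho\). Given \(Z\) and \(w\), the set \(Z\) misses \(A_{w,g}\) with
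probability \(\prod_a(1-f_a)\), and it misses \(B_{w,R}\) with probability
\((1-\rho)^h\). The largest deviation of \(C\) from the data is therefore
at least
\begin{equation}\label{eq:average}
 \theta\,\Ex\,C(\bx_{A_{w,g}})
 +(1-\theta)\,\Ex\Bigl[1-\frac{|R|}{|\Lambda|}-C(\bx_{B_{w,R}})\Bigr]
 \geq\Ex\Psi-\rho,
\end{equation}
where
\[
 \Psi=\theta\prod_a(1-f_a)+(1-\theta)\bigl(1-(1-\rho)^h\bigr).
\]

We have \(\prod_a(1-f_a)\geq e^{-\lambda}-m\). This is clear if \(m=1\).
If \(m<1\), it follows from \(1-f_a\geq e^{-f_a/(1-m)}\) and the weighted
arithmetic--geometric mean inequality
\(e^{-\lambda}\leq(1-m)e^{-\lambda/(1-m)}+m\).

If \(h\geq\rho^{-2}\), then \((1-\rho)^h\leq e^{-1/\rho}\leq\rho\), and
\eqref{eq:tangent} gives \(\Psi\geq\theta-\kappa\lambda-m-\rho\). If
\(h<\rho^{-2}\), then \(\lambda\leq m\rho^{-2}\), and
\(\Psi\geq\theta(1-\lambda)\geq\theta-m\rho^{-2}\). In both cases,
\[
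 \Psi\geq\theta-\kappa\lambda-m\rho^{-2}-\rho.
\]
By \eqref{eq:moments}, \(\Ex\Psi\geq\theta-\kappa-3\rho=\tau-3\rho\). The
assertion follows from \eqref{eq:average}.
\end{proof}

\subsection{Locally satisfiable games}

We call a game \emph{\(D\)-locally satisfiable} if there are probability
measures \(\mu_X\) on \(\Sigma^X\), one for each \(X\subseteq\cV\) with
\(|X|\leq D\), having the following properties:
\begin{enumerate}
\item[(L1)] \(\mu_{X'}\) is the marginal of \(\mu_X\) whenever
\(X'\subseteq X\);
\item[(L2)] every \(\mu_{\{v\}}\) is uniform;
\item[(L3)] \(\pi_{vw}(\sigma_v)=\pi_{v'w}(\sigma_{v'})\) holds
\(\mu_X\)-almost surely whenever \(v,v'\in X\cap\partial w\).
\end{enumerate}

The next lemma is a variant of the constructions in
\cite{Grigoriev,Schoenebeck,Tulsiani}; we prove the form that we need. It
uses the following property of random regular graphs
\cite[Theorem~4.16]{HLW}. For every \(\Delta\geq3\), there is
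\(c\in(0,1)\) such that, for all large \(N\), some simple
\(\Delta\)-regular bipartite graph with \(|\cV|=|\cW|=N\) satisfies
\begin{equation}\label{eq:expansion}
 |\partial S|\geq(\Delta-2)|S|
 \qquad\text{for all }S\subseteq\cV\text{ with }|S|\leq cN,
\end{equation}
where \(\partial S\) is the set of neighbors of \(S\).

\begin{lemma}[Locally satisfiable games of small value]\label{lem:local}
For every \(\eta\in(0,1)\), there are \(\Delta\), \(\Sigma\), \(\Lambda\),
and \(c\in(0,1)\) with the following property. For all large \(N\), some
game with these parameters and \(|\cV|=|\cW|=N\) has value at most
\(\eta\) and is \(\lfloor cN/4\rfloor\)-locally satisfiable.
\end{lemma}

\begin{proof}
Take an integer \(\Delta\geq10/\eta\), a prime \(p>2^\Delta\), and a graph
satisfying \eqref{eq:expansion}, with \(cN\geq4\). Let \(\Lambda=\F_p\),
and let \(\Sigma\) be the space of polynomials over \(\F_p\) of degree at
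most \(7\). Assign elements \(\xi_e\in\F_p\) to the edges so that the edges
at any \(v\in\cV\) receive distinct elements. Define
\[
 \pi_e(\sigma)=\sigma(\xi_e)+b_e.
\]
If the shifts \(b_e\in\F_p\) are independent and uniform, then a fixed
labeling satisfies at least \(\eta\Delta N\) edges with probability at
most \(2^{\Delta N}p^{-10N}\). There are \(p^{9N}\) labelings, and
\(2^{\Delta N}p^{-N}<1\). We may therefore fix the shifts so that the
value is at most \(\eta\).

A \emph{relation} is a vector \(y=(y_e)\) over \(\F_p\), indexed by the
edges, whose entries sum to zero at every \(w\in\cW\). For \(v\in\cV\),
define a linear functional on \(\Sigma\) by
\(\phi_{y,v}(\sigma)=\sum_{e\ni v}y_e\sigma(\xi_e)\), and put
\[
 S(y)=\{v\in\cV:y_e\neq0\text{ for some }e\ni v\},
 \qquad
 S_0(y)=\{v\in\cV:\phi_{y,v}\neq0\}.
\]
Call \(y\) \emph{short} if \(|S(y)|\leq cN\).

Let \(y\) be short, and write \(S=S(y)\). Every edge with \(y_e\neq0\) ends
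in a vertex of \(\cW\) having at least two neighbors in \(S\). By
\eqref{eq:expansion}, the number of such edges is at most
\(2(\Delta|S|-|\partial S|)\leq4|S|\). Evaluations at eight distinct points
are linearly independent on \(\Sigma\), so each vertex of
\(S\setminus S_0(y)\) meets at least nine edges with \(y_e\neq0\). Hence
\(9(|S|-|S_0(y)|)\leq4|S|\), that is,
\begin{equation}\label{eq:boundary}
 |S(y)|\leq\tfrac95|S_0(y)|.
\end{equation}

For \(|X|\leq cN/4\), let \(Y_X\) be the set of short relations with
\(S_0(y)\subseteq X\). By \eqref{eq:boundary}, its elements satisfy
\(|S(y)|\leq cN/2\). Sums of two of them are thus short, and \(Y_X\) is a
vector space. Again by \eqref{eq:boundary}, the linear map
\(y\mapsto(\phi_{y,v})_{v\in X}\) is injective on \(Y_X\). Consequently, the
system
\[
 \sum_{v\in X}\phi_{y,v}(\sigma_v)=-\sum_ey_eb_e,
 \qquad y\in Y_X,
\]
is solvable in \(\Sigma^X\). Let \(\mu_X\) be uniform on its solutions.

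The system is closed under linear combinations. The projection of its
solution set to \(\Sigma^{X'}\) is therefore described by those of its
equations that involve only the vertices of \(X'\). These are the
equations indexed by \(Y_{X'}\). As the fibers of the projection have
equal sizes, (L1) follows. If \(y\in Y_{\{v\}}\), then \(|S(y)|\leq1\) by
\eqref{eq:boundary}, which forces \(y=0\) because the graph is simple.
This gives (L2). Finally, for distinct \(v,v'\in X\cap\partial w\), the
relation with entry \(1\) on \(vw\), entry \(-1\) on \(v'w\), and zeros
elsewhere belongs to \(Y_X\). Its equation is (L3).
\end{proof}

Local distributions define the values at \(\bx_T\) only for small sets
\(T\), whereas a \(k\)-increasing function must satisfy inequalities
throughout the cube. We damp the local values exponentially and add a
small term that decays more slowly. This term dominates wherever the
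local distributions are unavailable.

\begin{proposition}[From local distributions to a quasi-copula]
\label{prop:damping}
Let \(k\geq2\) and \(\zeta\in(0,1)\), and let \(K_0\) be a positive integer
with \((1-\zeta)^{K_0}\leq\zeta^2/2\). Consider a \(D\)-locally satisfiable
game, put \(L=\Delta|\Sigma|\), and suppose that
\[
 \max\{L,(K_0+1)k\}\leq D\leq|\cV|.
\]
Then some \(k\)-increasing quasi-copula fits the data of the game within
\(6L\zeta\).
\end{proposition}

\begin{proof}
For \(T\subseteq\cV\times\Sigma\) with \(|T|\leq D\), let \(P(T)\) be the
\(\mu_X\)-probability that \(T\) contains none of the pairs
\((v,\sigma_v)\). Here \(X\) is any set of at most \(D\) vertices containing
those that occur in \(T\); by (L1), the choice does not matter. For
\(|T|>D\), put \(P(T)=0\). With \(\beta=1-\zeta\), define
\[
 H(T)=\beta^{2|T|+1}P(T)+\zeta\beta^{|T|}.
\]
Then \(H(\varnothing)=1\) and
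\begin{equation}\label{eq:close}
 |H(T)-P(T)|\leq(2|T|+1)\zeta.
\end{equation}
By (L2), \(H\) takes a common value \(\alpha\in(0,1)\) on the singletons,
and \(|\alpha-(1-\delta)|\leq3\zeta\).

Define \(Q\) on the grid \(\{0,\alpha,1\}^{\cV\times\Sigma}\) as follows.
It is zero at nodes with a zero coordinate. At any other node it equals
\(H(T)\), where \(T\) is the set of coordinates equal to \(\alpha\). This
function is grounded and has uniform margins. The volume of an
elementary \(k\)-box is zero if one of its fixed coordinates is zero.
Otherwise it equals
\begin{equation}\label{eq:difference}
 \sum_{I\subseteq J}(-1)^{|I|}H(T\cup I),
\end{equation}
where \(J\) is the set of coordinates with factor \([\alpha,1]\), and \(T\)
is the set of coordinates with factor \([0,\alpha]\) or \(\{\alpha\}\).
These sets are disjoint, and \(|J|\leq k\).

The second summand of \(H\) contributes
\(\zeta^{|J|+1}\beta^{|T|}\geq\zeta^{k+1}\beta^{|T|}\) to
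\eqref{eq:difference}. To estimate the contribution of the first,
suppose that \(|T|\leq D-k\). Draw labels from \(\mu_X\), where \(X\)
consists of the vertices occurring in \(T\cup J\). Enlarge the set
\(\{(v,\sigma_v):v\in X\}\) by adding each element of \(T\cup J\)
independently with probability \(1-\beta^2\). By inclusion--exclusion, the
contribution is \(\beta\) times the probability that the enlarged set
contains \(J\) and misses \(T\). It is therefore nonnegative. If instead
\(|T|>D-k\geq K_0k\), its absolute value is at most
\[
 2^k\beta^{2|T|}
 \leq2^k\beta^{K_0k}\beta^{|T|}
 \leq\zeta^{2k}\beta^{|T|}
 \leq\zeta^{k+1}\beta^{|T|}.
\]
Thus \eqref{eq:difference} is always nonnegative. By
Lemmas~\ref{lem:basic} and~\ref{lem:extension}, \(Q\) extends multilinearly
to a \(k\)-increasing quasi-copula.

Let \(T\) be a test set at \(w\), so that \(|T|\leq L\leq D\).
Lemma~\ref{lem:complete}, applied to \(\mu_{\partial w}\), shows that
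\(P(T)\) is the prescribed value. The Lipschitz property and
\eqref{eq:close} give
\[
 |Q(\bx_T)-P(T)|\leq3|T|\zeta+(2|T|+1)\zeta\leq6L\zeta.
 \qedhere
\]
\end{proof}

\subsection{The threshold theorem}

The hardness assertion uses two published results. First, there is
\(\gamma>0\) such that it is NP-hard to distinguish \(3\)-colorable
\(5\)-regular graphs from \(5\)-regular graphs in which every assignment
of three colors leaves at least a fraction \(\gamma\) of the edges
monochromatic \cite{FHKS}. Second, the \emph{\(r\)-fold product} of a game
has vertex sets \(\cV^r,\cW^r\) and label sets \(\Sigma^r,\Lambda^r\), with
adjacency and projections defined componentwise. If a game has value at
most \(1-\gamma'\), where \(\gamma'>0\), then its \(r\)-fold product has
value at most \(c_0^r\), where \(c_0<1\) depends only on \(\gamma'\),
\(|\Sigma|\), and \(|\Lambda|\) \cite{Raz}.

\begin{theorem}[Error threshold for copula interpolation]
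\label{thm:threshold}
Let \(0<\eps<\tau\).
\begin{enumerate}
\item Quasi-copula compatible data have interpolation error at most
\(\tau\), in every dimension.
\item There is a constant \(K_\eps\) with the following property. For all
\(k\geq2\) and \(d\geq K_\eps k\), there are a \(k\)-increasing
\(d\)-quasi-copula \(Q\) and a set \(E\subseteq[0,1]^d\) of at most
\(K_\eps k\) points such that every \(d\)-copula \(C\) satisfies
\[
 \max_{\bx\in E}|C(\bx)-Q(\bx)|>\tau-\eps.
\]
\item Given rational quasi-copula compatible data, with \(d\) part of the
input, it is NP-hard to distinguish interpolation error \(0\) from
interpolation error greater than \(\tau-\eps\).
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion (1) follows from Proposition~\ref{prop:center}. For the other
two, fix \(\eta\in(0,1)\) with \(4\eta^{1/6}<\eps/2\).

To prove (2), take \(\Delta,\Sigma,\Lambda,c\) from Lemma~\ref{lem:local}.
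Choose a rational \(\zeta>0\) with \(6\Delta|\Sigma|\zeta<\eps/2\), and
choose \(K_0\) as in Proposition~\ref{prop:damping}. All these parameters
depend only on \(\eps\). We can therefore take \(N=O_\eps(k)\) so large
that Lemma~\ref{lem:local} applies and
\[
 \lfloor cN/4\rfloor\geq\max\{\Delta|\Sigma|,(K_0+1)k\}.
\]
The data of the resulting game have \(O_\eps(k)\) entries, in dimension
\(d_0=N|\Sigma|=O_\eps(k)\). Their error exceeds \(\tau-\eps/2\) by
Proposition~\ref{prop:sound}, while Proposition~\ref{prop:damping} gives a
\(k\)-increasing quasi-copula \(Q\) that fits them within \(\eps/2\). Taking
for \(E\) the set of data points proves the claim in dimension \(d_0\).
For \(d>d_0\), append ones to the points of \(E\), and replace \(Q\) by
\(Q(u_1,\ldots,u_{d_0})\,u_{d_0+1}\cdots u_d\). The volumes of this product
factor, so it is \(k\)-increasing by Lemma~\ref{lem:basic}. Note that the
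points of \(E\) and the values of \(Q\) on \(E\) are rational.

To prove (3), start from a \(5\)-regular graph and orient its edges
arbitrarily. Form a game in which \(\cV\) is the edge set, \(\cW\) is the
vertex set, and adjacency is incidence. Let \(\Lambda\) consist of three
colors and \(\Sigma\) of the six ordered pairs of distinct colors. The map
\(\pi_{vw}\) returns the color given to the endpoint \(w\) of \(v\). If every
coloring leaves at least a fraction \(\gamma\) of the edges monochromatic,
this game has value at most \(1-\gamma/2\). For some \(r\) depending only
on \(\eps\), its \(r\)-fold product then has value at most \(\eta\). By
Proposition~\ref{prop:sound}, the data of the product have error greater
than \(\tau-\eps\). Since \(r\) is fixed, these data can be written down in
polynomial time.

Suppose instead that the graph has a proper \(3\)-coloring. Use it in each
of the \(r\) components, permuting the colors uniformly and independently
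in different components. This gives a random labeling that satisfies
all edges of the product and in which every label \(\sigma_v\) is uniform.
Given the labeling, choose the coordinates \(U_{(v,\sigma)}\)
independently: uniformly in \((1-\delta,1]\) if \(\sigma=\sigma_v\), and
uniformly in \([0,1-\delta]\) otherwise, where \(\delta=6^{-r}\). Each
coordinate is then uniform on \([0,1]\). By Lemma~\ref{lem:complete}, the
copula of \(\mathbf U\) interpolates the data exactly.

It remains to ensure compatibility. Check \eqref{eq:compatible} in
polynomial time. If it fails, the graph is not \(3\)-colorable, and the
reduction outputs instead one fixed instance
\((\bx,Q(\bx))_{\bx\in E}\) supplied by (2).
\end{proof}

Let \(t(k)\) be the supremum of the integers \(t\) such that, in every
dimension \(d\geq k\), every \(k\)-increasing quasi-copula agrees with some
copula on the union of any \(t\) tracks.

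\begin{corollary}[Sharpness and distance to the copulas]\label{cor:sharp}
The following statements hold.
\begin{enumerate}
\item There is an absolute constant \(K\) such that
\(k\leq t(k)\leq Kk\) for all \(k\geq2\). Moreover, \(t(2)=2\).
\item In the uniform norm, the Hausdorff distance between the
\(d\)-quasi-copulas and the \(d\)-copulas tends to \(\tau\) as
\(d\to\infty\). The same holds with the \(k\)-increasing
\(d\)-quasi-copulas in place of all \(d\)-quasi-copulas, provided that
\(2\leq k=o(d)\).
\item For every \(\eps\in(0,\tau)\), there are exact data with arbitrarily
many points, say \(n\), whose error exceeds \(\tau-\eps\), although a copula
interpolates any at most \(n/K_\eps\) of them.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), use Theorem~\ref{thm:tracks}, Example~\ref{ex:W}, and
Theorem~\ref{thm:threshold}(2) with \(\eps=\frac12\), passing one track
through each point of \(E\). Assertion (2) follows from
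Proposition~\ref{prop:center} and Theorem~\ref{thm:threshold}(2). For (3),
take the data \(Q|_E\) from Theorem~\ref{thm:threshold}(2), and let
\(n=|E|\). By Theorem~\ref{thm:tracks}, a copula interpolates any at most
\(k\) of them. Hence \(k<n\leq K_\eps k\), and \(k\) may be arbitrarily
large.
\end{proof}

\section{Conclusion and outlook}
\label{sec:conclusion}

Quasi-copulas were introduced as the functions that cannot be told from
copulas along one track. We have shown that each class of
\(k\)-increasing quasi-copulas has a description of the same kind, in
terms of \(k\) tracks and their meets. The \(k\)-increasing relaxation of
finite interpolation is thus exact up to width \(k\). With a sufficiently
large constant multiple of \(k\) points, and in sufficiently high
dimension, its worst-case error is already arbitrarily close to \(\tau\).
Unless \(\mathrm P=\mathrm{NP}\), no polynomial-time relaxation has a
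smaller dimension-free error bound.

Corollary~\ref{cor:sharp}(3) also bears on the proposal in \cite{OVZ} to
generate only the relevant dual certificates. Even for data that are
far from every copula, each infeasible subfamily may have to contain a
fixed proportion of the data points.

We have determined \(t(k)\) only up to a constant factor when \(k\geq3\),
and we do not know whether \(t(3)=3\). For \(k\geq4\), our characterization
uses meets of tracks, and we make no claim that agreement on unions of
\(k\) tracks is sufficient. Finally, the constants \(K_\eps\) produced by our
proof are very large. Finding the worst interpolation error of
quasi-copula compatible data in a given dimension, and the rate at which
it approaches \(\tau\), will require different constructions.

\begin{thebibliography}{99}

\bibitem{ANS}
C.~Alsina, R.~B. Nelsen, and B.~Schweizer,
\emph{On the characterization of a class of binary operations on
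distribution functions},
Statist. Probab. Lett. \textbf{17} (1993), 85--89.

\bibitem{Ansari}
J.~Ansari,
\emph{Couplings with prescribed maxima: A short proof of the quasi-copula
characterization},
arXiv:2610.30642 (2026).

\bibitem{AriasEtAl}
J.~J. Arias-Garc\'ia, R.~Mesiar, and B.~De Baets,
\emph{The unwalked path between quasi-copulas and copulas: Stepping stones
in higher dimensions},
Internat. J. Approx. Reason. \textbf{80} (2017), 89--99.

\bibitem{CT}
I.~Cuculescu and R.~Theodorescu,
\emph{Copulas: diagonals, tracks},
Rev. Roumaine Math. Pures Appl. \textbf{46} (2001), 731--742.

\bibitem{DeBaetsEtAl}
B.~De Baets, H.~De Meyer, J.~Fern\'andez-S\'anchez, and M.~\'Ubeda-Flores,
\emph{On the existence of a trivariate copula with given values of a
trivariate quasi-copula at several points},
Fuzzy Sets and Systems \textbf{228} (2013), 3--14.

\bibitem{Dilworth}
R.~P. Dilworth,
\emph{A decomposition theorem for partially ordered sets},
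Ann. of Math. (2) \textbf{51} (1950), 161--166.

\bibitem{DuranteSempi}
F.~Durante and C.~Sempi,
\emph{Principles of Copula Theory},
CRC Press, Boca Raton, 2016.

\bibitem{Feige}
U.~Feige,
\emph{A threshold of \(\ln n\) for approximating set cover},
J. ACM \textbf{45} (1998), 634--652.

\bibitem{FHKS}
U.~Feige, M.~M. Halld\'orsson, G.~Kortsarz, and A.~Srinivasan,
\emph{Approximating the domatic number},
SIAM J. Comput. \textbf{32} (2002), 172--195.

\bibitem{FGKP}
V.~Feldman, P.~Gopalan, S.~Khot, and A.~K. Ponnuswami,
\emph{On agnostic learning of parities, monomials, and halfspaces},
SIAM J. Comput. \textbf{39} (2009), 606--645.

\bibitem{GenestEtAl}
C.~Genest, J.~J. Quesada Molina, J.~A. Rodr\'iguez Lallena, and C.~Sempi,
\emph{A characterization of quasi-copulas},
J. Multivariate Anal. \textbf{69} (1999), 193--205.

\bibitem{Grigoriev}
D.~Grigoriev,
\emph{Linear lower bound on degrees of Positivstellensatz calculus proofs
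for the parity},
Theoret. Comput. Sci. \textbf{259} (2001), 613--622.

\bibitem{HLW}
S.~Hoory, N.~Linial, and A.~Wigderson,
\emph{Expander graphs and their applications},
Bull. Amer. Math. Soc. \textbf{43} (2006), 439--561.

\bibitem{KlementEtAl}
E.~P. Klement, D.~Kokol Bukov\v{s}ek, M.~Omladi\v{c}, S.~Saminger-Platz,
and N.~Stopar,
\emph{Multivariate copulas with given values at two arbitrary points},
Statist. Papers \textbf{64} (2023).

\bibitem{MRC}
R.~K. Martin, R.~L. Rardin, and B.~A. Campbell,
\emph{Polyhedral characterization of discrete dynamic programming},
Oper. Res. \textbf{38} (1990), 127--138.

\bibitem{OmSt2020}
M.~Omladi\v{c} and N.~Stopar,
\emph{Final solution to the problem of relating a true copula to an
imprecise copula},
Fuzzy Sets and Systems \textbf{393} (2020), 96--112.

\bibitem{OmSt2022}
M.~Omladi\v{c} and N.~Stopar,
\emph{Multivariate imprecise Sklar type theorems},
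Fuzzy Sets and Systems \textbf{428} (2022), 80--101.

\bibitem{OVZ}
M.~Omladi\v{c}, M.~Vuk, and A.~Zalar,
\emph{A linear programming approach to finite copula interpolation},
arXiv preprint, November 2026.

\bibitem{Pitowsky}
I.~Pitowsky,
\emph{Correlation polytopes: their geometry and complexity},
Math. Programming \textbf{50} (1991), 395--414.

\bibitem{Raz}
R.~Raz,
\emph{A parallel repetition theorem},
SIAM J. Comput. \textbf{27} (1998), 763--803.

\bibitem{Schoenebeck}
G.~Schoenebeck,
\emph{Linear level Lasserre lower bounds for certain \(k\)-CSPs},
Proc. 49th IEEE FOCS, 2008, 593--602.

\bibitem{Tchen}
A.~H. Tchen,
\emph{Inequalities for distributions with given marginals},
Ann. Probab. \textbf{8} (1980), 814--827.

\bibitem{Tulsiani}
M.~Tulsiani,
\emph{CSP gaps and reductions in the Lasserre hierarchy},
Proc. 41st ACM STOC, 2009, 303--312.

\bibitem{UV}
J.~Ullman and S.~Vadhan,
\emph{PCPs and the hardness of generating private synthetic data},
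Proc. 8th Theory of Cryptography Conference, 2011, 400--416.

\end{thebibliography}

\end{document}
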